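# Sparse Kernel Sketches With Computational Lower Bounds for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge leverage score sampling produces a Nyström sketch whose size is roughly the effective dimensionality $d_{\mathrm{eff}}$. This number depends only on the eigenvalues of the kernel matrix. We ask whether an efficient method can exploit the eigenvectors and find a smaller sketch when one exists. We show that it cannot unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and that this holds spectrum by spectrum. Even if $(1+\epsilon)k$ columns are promised to match the best rank-$k$ approximation, it is hard to improve appreciably on a Gaussian sketch that ignores the data. The result covers every sketching matrix that combines $O(k)$ columns using $o(k^2/\log k)$ real coefficients, and this sparsity limit is optimal up to the logarithm. It yields thresholds with sharp constants: $d_{\mathrm{eff}}$ for the trace error and, under a regularity condition, an explicit quantity between $d_{\mathrm{eff}}$ and $2d_{\mathrm{eff}}$ for the operator norm. We deduce lower bounds for the risk of kernel ridge regression.

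## 1 Introduction

We study how small a sketch of a kernel matrix can be if it must be found in polynomial time. Two bodies of work bear on this. One gives algorithms, with guarantees that hold for any eigenvalues. The other gives lower bounds, on matrices whose eigenvalues are designed for the purpose. In this paper we prove lower bounds in which the eigenvalues are prescribed in advance.

Our starting point is the work of El Alaoui and Mahoney [1]. Improving on Bach [2], they show that $O(d_{\mathrm{eff}}\log n)$ columns, sampled by ridge leverage scores, preserve the risk of kernel ridge regression. Fast samplers of this kind are now available [3, 4]. The analysis in [1] applies to a general sketching matrix $S$, and its authors point out that a better construction of $S$ would improve their results. They also ask whether $d_{\mathrm{eff}}$ is a lower bound on the sketch size.

In the worst case it is, as a matrix with $d_{\mathrm{eff}}$ large eigenvalues shows. However, $d_{\mathrm{eff}}$ also counts small eigenvalues, and it can far exceed the number of columns actually needed. This suggests a different question. *Is there any spectrum on which a better $S$ can be constructed efficiently whenever one exists?*

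We show that there is none, in the following sense. From a Boolean formula we construct a system of eigenvectors, to which any eigenvalues may then be attached. If the formula is satisfiable, some $(1+\epsilon)k$ columns are as good as the top $k$ eigenvectors. If it is not, no sparse sketch is appreciably better than a Gaussian sketch of the same size, as measured by monotone spectral functions of the error. Sparse sketches include column subsets and weighted sums of a few columns, such as those of [5], even with weights optimized for the data.

Earlier lower bounds are of two kinds. Those of [6, 7, 8] exhibit special matrices with no good columns at all. Those from complexity theory show that column subset selection is NP-complete [9], that it has no approximation scheme under the Unique Games Conjecture [10], and that sparse regression for one target vector is hard to approximate [11]. To our knowledge, no earlier hardness result allows the spectrum to be prescribed or covers general sparse sketches. The upper bound that matches our result comes from the known barrier method [12, 13, 14].

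## 2 Preliminaries and notation

Let $K$ be an $n\times n$ positive semi-definite matrix with nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$. We write $\sigma_j(X)$ for the $j$-th largest eigenvalue of any such matrix $X$, and $\|\cdot\|$ for the operator norm. Our $\lambda$ is the $n\lambda$ of [1]. Set
$$H_\lambda(K)=K(K+\lambda I)^{-1},\qquad d_{\mathrm{eff}}(\lambda)=\operatorname{Tr}H_\lambda(K).$$
The diagonal entries of $H_\lambda(K)$ are the ridge leverage scores.

A sketching matrix $S\in\mathbb R^{n\times p}$ gives the Nyström approximation $L=KS(S^\top KS)^\dagger S^\top K$. The residual depends only on $V=\operatorname{range}(S)$, and we denote it by $K/S$ or $K/V$. With $P$ denoting orthogonal projection,
$$K/V=K^{1/2}(I-P_{K^{1/2}V})K^{1/2},\qquad y^\top(K/V)y=\min_{v\in V}(y-v)^\top K(y-v).$$
So $K/V$ increases with $K$ and decreases with $V$. Moreover,
$$(K/V)/V'=K/(V+V'),\qquad (B^\top\Sigma B)/S=B^\top(\Sigma/BS)B.\tag{1}$$

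For real $z$ with $z\|X\|<1$, let $X^{[z]}=X(I-zX)^{-1}$. The next fact is a form of the classical commutation of shorting with parallel addition [15].

**Lemma 1.** *We have $(X/V)^{[z]}=X^{[z]}/V$. In particular, $H_\lambda(X/V)=H_\lambda(X)/V$.*

*Proof.* Restricting to the range of $X$ and projecting $V$ onto it, we may assume $X\succ0$. If $Q$ is an orthonormal basis of $V^\perp$, then $X/V=Q(Q^\top X^{-1}Q)^{-1}Q^\top$. Both sides therefore equal $Q(Q^\top X^{-1}Q-zI)^{-1}Q^\top$. ∎

A *gauge* is a nondecreasing 1-Lipschitz function $g$ on $[0,1]$ with $g(0)=0$. Monotonicity of eigenvalues gives
$$0\le\operatorname{Tr}g(X')-\operatorname{Tr}g(X)\le\operatorname{Tr}(X'-X)\qquad\text{if }0\preceq X\preceq X'\preceq I.\tag{2}$$
We measure errors by $\operatorname{Tr}g(H_\lambda(K-L))$. The benchmark is $G_p$, a standard Gaussian matrix with $p$ columns; see [16, 17] for sharp analyses of such sketches.

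Given a target rank $k$, we call $S$ *$(C,c)$-sparse* if it has at most $Ck$ nonzero rows and at most $ck^2/\log k$ nonzero entries. For large $k$, this includes every choice of at most $Ck$ columns of $K$.

Finally, let $\mathcal R(\hat f_K)$ be the fixed-design risk of kernel ridge regression, as in [1]. It is the sum of the squared bias $\frac{\lambda^2}{n}\|(K+\lambda I)^{-1}f^*\|^2$ and a variance proportional to $\operatorname{Tr}H_\lambda(K)^2$. Theorem 3 of [1] bounds the quantity
$$\rho(L)=\sup_{f^*}\big(\mathcal R(\hat f_L)/\mathcal R(\hat f_K)\big)^{1/2}.$$

The argument has a deterministic part, which hides good columns (Theorem 1), and a random part, which controls all other sketches (Theorem 2). The remaining proofs are in the appendices.

## 3 From sampling guarantees to lower bounds

### 3.1 A structural result

We first construct two linear maps. One should think of $Zx$ as a signal and of $Mx$ as a noise that must be cancelled before the signal can be seen. We write $\mathbb R^J$ for the vectors supported on $J$.

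**Theorem 1.** *For all $\epsilon\in(0,1)$ and $C\ge1$ there are a constant $C_1$ and a deterministic algorithm with the following behavior. Given a 3-CNF formula $\psi$ and an integer $k\ge(2+|\psi|)^{C_1}$, it outputs integer matrices $M$ and $Z$ in time polynomial in $k$. Both have $n_0\le C_1k$ columns and norm at most $C_1$, and $Z$ has $k$ rows.*

*(a) If $\psi$ is satisfiable, there is a set $J$ with $|J|\le(1+\epsilon)k$ such that $Z$ maps $\mathbb R^J\cap\ker M$ onto $\mathbb R^k$.*

*(b) Otherwise, for every $J$ with $|J|\le Ck$, one can set at most $\epsilon k$ rows of $Z$ to zero so that the resulting matrix $Z_J$ satisfies $\|Z_Jx\|\le C_1\|Mx\|$ for all $x\in\mathbb R^J$.*

As in [11], the reduction starts from a multi-prover proof system. The feature we need is that a satisfying assignment reveals almost one signal direction per coordinate used.

### 3.2 A concentration bound for all sparse sketches

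Next we show that after a random rotation, no sparse sketch is better than a typical one.

**Theorem 2.** *For all $\epsilon\in(0,1)$ and $C\ge1$ there is $c>0$ such that the following holds for $1/c\le k\le N\le n\le k^C$. Fix an $N\times N$ matrix $0\preceq A\preceq I$, a matrix $U\in\mathbb R^{N\times n}$ and a gauge $g$. Let $O$ be uniform on $SO(N)$. With probability at least $1-e^{-ck^2}$,*
$$\operatorname{Tr}g(A/O'US)\ \ge\ \mathbb E\operatorname{Tr}g(A/G_p)-\epsilon k$$
*for all $p$, all $(C,c)$-sparse $S\in\mathbb R^{n\times p}$, and all matrices $O'$ with $\|O'-O\|\le1/n$.*

**Remarks:** 1. Moving a constant fraction of $k$ eigenvalues has probability $e^{-\Omega(k^2)}$, which pays for a very large union bound. Large deviations were used in this spirit by Srivastava to prove the sharpness of restricted invertibility; see [13, Section 1].

2. Nothing is assumed about the conditioning of $A$, $U$ or $S$. The residual is not even continuous in $S$, so the proof passes through a regularized Nyström approximation, as the analyses in [1, 2] do.

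### 3.3 A refined notion of dimensionality

The operator-norm threshold is a weighted minimum of effective dimensionalities.

**Definition 1.** *The critical dimensionality at level $\lambda$ is*
$$d_{\mathrm{crit}}(\lambda)=\inf_{\gamma>0}\Big(1+\frac\gamma\lambda\Big)d_{\mathrm{eff}}(\gamma)=\inf_{0<\theta<1}\sum_j\frac{\sigma_j}{(1-\theta)\sigma_j+\theta\lambda}.$$
*The level $\lambda$ is $C$-regular if the infimum is attained at some $\gamma\in[\lambda/C,C\lambda]$.*

Termwise comparison and the choice $\gamma=\lambda$ give
$$d_{\mathrm{eff}}(\lambda)\le d_{\mathrm{crit}}(\lambda)\le2d_{\mathrm{eff}}(\lambda).$$
Regularity expresses a balance between the eigenvalues above and below $\lambda$. It holds, for example, under polynomial decay.

### 3.4 Main computational result: eigenvectors that are hard for every spectrum

**Theorem 3.** *For all $\epsilon\in(0,1)$ and $C\ge1$ there are $c>0$ and a randomized algorithm with the following behavior. Its input is a 3-CNF formula $\psi$ and integers $k\ge(2+|\psi|)^{1/c}$ and $r\in[k,k^C]$. In time polynomial in $k$, it outputs $B\in\mathbb Q^{r\times n}$ with $n\le r+k/c$ and $\|BB^\top-I\|\le1/n$.*

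*For any $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_r>0)$, put $K=B^\top\Sigma B$. Its nonzero eigenvalues are $(1\pm1/n)\sigma_j$, and the following hold.*

*(a) If $\psi$ is satisfiable, some set of at most $(1+\epsilon)k$ columns, the same for all $\Sigma$, gives*
$$\sigma_j(K-L)\le(1+1/n)\,\sigma_{k+j}\qquad\text{for all }j,$$
*where $\sigma_i=0$ for $i>r$.*

*(b) If $\psi$ is unsatisfiable, fix any $\Sigma$, any $\lambda>0$ and any gauge $g$. With probability at least $1-e^{-ck^2}$, for every $p$, every $(C,c)$-sparse sketch with $p$ columns satisfies*
$$\operatorname{Tr}g\big(H_\lambda(K-L)\big)\ \ge\ \mathbb E\operatorname{Tr}g\big(H_\lambda(\Sigma/G_p)\big)-\epsilon k.$$

Call $K$ *compressible* for $\Sigma$ if its nonzero eigenvalues are $(1\pm1/n)\sigma_j$ and it has a set of columns as in (a). Evaluating the Gaussian benchmark gives the thresholds. Below, $d_{\mathrm{eff}}$ and $d_{\mathrm{crit}}$ are computed from $\Sigma$.

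**Theorem 4.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $\epsilon\in(0,1)$ and $C\ge1$. For each large $k$, let a rational spectrum $\Sigma$ and a rational level $\lambda$ be computable in time polynomial in $k$, with*
$$k\le r\le k^C,\qquad k/C\le d_{\mathrm{eff}}(\lambda)\le Ck.$$
*There is $c>0$ for which no randomized polynomial-time algorithm finds, with probability $2/3$ on every compressible $K$, a $(C,c)$-sparse sketch with*
$$p\le(1-\epsilon)\,d_{\mathrm{eff}}(\lambda)\quad\text{and}\quad\operatorname{Tr}(K-L)\le(1-\epsilon)\,\lambda\, d_{\mathrm{eff}}(\lambda).\tag{3}$$
*If the levels are $C$-regular, the same is true of*
$$p\le(1-\epsilon)\,d_{\mathrm{crit}}(\lambda)\quad\text{and}\quad\|K-L\|\le(1-\epsilon)\lambda.\tag{4}$$

The second statement carries over to the risk.

**Corollary 1.** *The following targets are unattainable in the sense of Theorem 4.*

*(a) $p\le(1-\epsilon)d_{\mathrm{crit}}(\tau\lambda)$ and $\rho(L)\le1+\frac34\tau$, provided $\sigma_1\le\lambda/4$ and the hypotheses for (4) hold at level $\tau\lambda$.*

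*(b) $p\le(1-\epsilon)\sum_j\sigma_j^2/(\sigma_j^2+R^2\lambda^2)$ and $\rho(L)\le(1-\epsilon)R$, provided the hypotheses for (4) hold for $\Sigma^2$ at level $R^2\lambda^2$.*

**Remarks:** 1. The hypothesis on $\lambda$ in Theorem 3 of [1] implies $\sigma_1\le\lambda/4$. That theorem obtains $\rho(L)\le1+2\tau$ from $O(d_{\mathrm{eff}}(\tau\lambda)\log n)$ columns. Part (a) shows that the dependence on the effective dimensionality persists on compressible matrices.

2. The sparsity limit is nearly necessary. Suppose $r\le Ck$, and take $r$ independent columns of $K$. A dense $r\times k$ matrix combines them into the top $k$ eigenvectors. Thus $O(k^2)$ coefficients suffice to reach the optimum, to any precision, in polynomial time.

### 3.5 A matching algorithmic result: pivoting on the residual scores

Without the factors $1-\epsilon$, targets (3) and (4) are attainable on every matrix, up to rounding. This follows from the barrier method of Spielman and Srivastava [12], developed for column subset selection in [14]. We include a short version to verify the constants and claim no novelty for it.

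**Algorithm:**

- **Inputs:** $K\ne0$, a parameter $\gamma>0$ and a number of columns $p$.
- **Output:** at most $p$ column indices.

1. Set $E=K$, $\Phi=\gamma\, d_{\mathrm{eff}}(\gamma)$ and $z_t=-1/\gamma+t/\Phi$. Repeat steps 2–4 for $t=1,\dots,p$.
2. If $E$ has rank at most one, select a nonzero column, if there is one, and stop.
3. Compute $X=E^{[z_t]}$. Among indices with $X_{ii}>0$, select one that maximizes $(X^2)_{ii}/X_{ii}$.
4. Replace $E$ by $E/e_i$.

**Running time:** The algorithm reads all of $K$ and uses $O(pn^3)$ arithmetic operations.

**Theorem 5.** *If $p\ge d_{\mathrm{eff}}(\gamma)$, the selected columns give $\operatorname{Tr}(K-L)\le\gamma\, d_{\mathrm{eff}}(\gamma)$. If $p\ge(1+\gamma/\lambda)d_{\mathrm{eff}}(\gamma)$, they give $\|K-L\|\le\lambda$.*

By (6) below, any $p>d_{\mathrm{crit}}(\tau\lambda)$ then suffices for $\rho(L)\le1+\tau$.

## 4 Examples

We evaluate the thresholds on two families of spectra. All numbers are computed from the formulas above.

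The Bernoulli kernel used in [1] has eigenvalue decay $j^{-\alpha}$ with $\alpha=2\beta$. Take $\sigma_j=j^{-\alpha}$ for $j\le k^2$, and $\lambda=k^{-\alpha}$. For $\gamma$ of order $\lambda$, a Riemann sum gives
$$d_{\mathrm{eff}}(\gamma)\sim c_\alpha\gamma^{-1/\alpha},\qquad c_\alpha=\frac{\pi/\alpha}{\sin(\pi/\alpha)}.$$
The minimizer in Definition 1 is $\gamma\sim\lambda/(\alpha-1)$, so the level is regular and
$$\frac{d_{\mathrm{crit}}(\lambda)}k\to\kappa_\alpha=c_\alpha\frac{\alpha}{\alpha-1}(\alpha-1)^{1/\alpha}.$$

| $\beta$ | columns for equal operator error, $\kappa_\alpha$ | operator error at equal size, $\kappa_\alpha^\alpha$ | trace error at equal size, $(\alpha-1)c_\alpha^\alpha$ |
|---|---|---|---|
| 1 | $\pi$ | $\pi^2$ | $\pi^2/4$ |
| 2 | 1.95 | 14.4 | 4.57 |
| 3 | 1.64 | 19.7 | 6.59 |

*Table 1: Limiting factors lost by the best polynomial-time method relative to the best columns, in the worst case over matrices with spectrum $j^{-2\beta}$.*

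Larger gaps occur when the tail is heavier. Fix an integer $q\ge2$. Take $k$ eigenvalues equal to $q\lambda$ and $qb$ eigenvalues equal to $\lambda/q$, with $b/k$ fixed in $(q^{-2},q^2)$. The level is regular, and
$$d_{\mathrm{eff}}(\lambda)=\frac{q}{q+1}(k+b),\qquad d_{\mathrm{crit}}(\lambda)=\frac q{q+1}\big(\sqrt k+\sqrt b\big)^2.$$
For $b=k$ the threshold is exactly $2d_{\mathrm{eff}}$. For $b=qk$ it exceeds $qk$, although about $k$ columns give error about $\lambda/q$.

Now apply Corollary 1(b) to $k$ eigenvalues $qR\lambda$ and $q^4k$ eigenvalues $R\lambda/q$. The hidden $(1+\epsilon)k$ columns give $\rho(L)\le1+2R/q$. Yet it is hard to reach $\rho(L)\le(1-\epsilon)R$ with $(1-\epsilon)q^2k$ columns. So no constant amount of oversampling guarantees a constant risk ratio, even when nearly lossless columns exist.

## 5 Conclusion

We have shown that the effective dimensionality is a computational lower bound on sparse Nyström sketches, for each spectrum separately and even when much smaller sketches exist. The hard matrices have adversarial eigenvectors and $O(k)$ additional zero eigenvalues, so the result does not exclude better methods for a fixed kernel on low-dimensional data. Two questions remain. Our gaps are arbitrary constants, and we have not treated the case where $d_{\mathrm{eff}}/k$ grows with $k$. Our constants are sharp for the trace and operator norms, but we have not determined the exact threshold for the risk ratio.

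## A Proof of Theorem 1

We use the hardness of bounded-degree label cover, which follows from the PCP theorem and parallel repetition [18, 19].

> For every $\xi>0$ there are a constant $\Delta$ and a polynomial-time map from 3-CNF formulas to the following objects: a bipartite graph with degrees in $[1,\Delta]$; a set of at most $\Delta$ labels for each vertex; and, for each edge $e=(u,v)$, a map $\pi_e$ from the labels of the left vertex $u$ to those of $v$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $\xi$ of the edges.

**Construction.** Let $m=\lceil2+6/\epsilon\rceil$ and $\xi=\epsilon^3/(64C^2m^2)$. Take enough disjoint copies of the instance that its edge set $\mathcal E$ satisfies
$$k\le(m-2)|\mathcal E|\le(1+\epsilon/3)k.$$
Call the elements of $\Omega=\mathcal E\times[m]$ *slots*. Then $|\Omega|\le(1+\epsilon/3)^2k\le(1+\epsilon)k$.

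Let $\Omega_w$ be the set of slots whose edge contains the vertex $w$. Assign to these slots the vectors $h_{w,\omega}=(1,i,\dots,i^{\deg w-1})$, for $i=1,\dots,|\Omega_w|$. Any $\deg w$ of them are independent. Hence any family of at most $\deg w$ of them has least singular value at least some $\zeta=\zeta(\Delta,m)>0$.

There is one coordinate $x_{\omega,a}$ for each slot $\omega$ and each label $a$ of its left vertex. For a slot on $e=(u,v)$, put
$$x^u_{\omega,a}=x_{\omega,a},\qquad x^v_{\omega,b}=\sum_{a:\,\pi_e(a)=b}x_{\omega,a},\qquad y_\omega(x)=\sum_ax_{\omega,a}.$$
The matrix $M$ has one block of rows for each vertex $w$ and label $l$:
$$(Mx)_{w,l}=\sum_{\omega\in\Omega_w}x^w_{\omega,l}\,h_{w,\omega}.$$

The space
$$\mathcal Y=\Big\{y\in\mathbb R^\Omega:\ \sum_{\omega\in\Omega_w}y_\omega h_{w,\omega}=0\text{ for all }w\Big\}$$
is defined by $2|\mathcal E|$ equations, so its dimension is at least $k$. By Gaussian elimination, find $k$ slots such that restriction to them maps $\mathcal Y$ onto $\mathbb R^k$. Let $Zx$ be the restriction of $y(x)$ to these slots.

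Both $M$ and $Z$ have bounded entries and boundedly many nonzeros in each row and column. Their norms are therefore bounded.

**Satisfiable case.** Let $\ell$ satisfy every edge, and let $J$ contain the coordinate $(\omega,\ell(u))$ of each slot. The map $x\mapsto y(x)$ is a bijection from $\mathbb R^J$ to $\mathbb R^\Omega$. At each vertex $w$, only the block $(w,\ell(w))$ can be nonzero, and it equals $\sum_\omega y_\omega h_{w,\omega}$. Thus $Mx=0$ exactly when $y(x)\in\mathcal Y$. This proves (a).

**Unsatisfiable case.** Fix $J$ with $|J|\le Ck$. A slot $\omega\in\Omega_w$ *uses* $(w,l)$ if the linear form $x^w_{\omega,l}$ involves a coordinate of $J$. Call $(w,l)$ *heavy* if more than $\deg w$ slots use it, and *light* otherwise. Let $n_w$ count the heavy labels at $w$. Each coordinate of $J$ accounts for at most two uses, so
$$\sum_{(u,v)\in\mathcal E}(n_u+n_v)=\sum_wn_w\deg w\le2|J|\le2Cm|\mathcal E|.$$

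Call $e=(u,v)$ *bad* if $(u,a)$ and $(v,\pi_e(a))$ are both heavy for some $a$. Suppose that more than a fraction $\epsilon/2$ of the edges are bad. By Markov's inequality, more than a fraction $\epsilon/4$ are bad and also have $n_u+n_v\le8Cm/\epsilon$.

Give each vertex a uniformly random heavy label, if it has one. Each of these edges is then satisfied with probability at least $1/(n_un_v)\ge(\epsilon/4Cm)^2$. The expected satisfied fraction exceeds $\xi$, which is a contradiction. Hence at most $\epsilon|\Omega|/2\le\epsilon k$ slots lie on bad edges. Obtain $Z_J$ by setting their rows to zero.

Let $x\in\mathbb R^J$. For a slot on an edge that is not bad,
$$y_\omega(x)=\sum_{b:\,(v,b)\text{ light}}x^v_{\omega,b}+\sum_{a:\,(v,\pi_e(a))\text{ heavy}}x^u_{\omega,a},$$
and every pair $(u,a)$ in the second sum is light. For a light pair $(w,l)$, at most $\deg w$ of the numbers $x^w_{\omega,l}$ are nonzero. Cauchy–Schwarz now gives
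$$\|Z_Jx\|^2\le2\Delta\sum_{(w,l)\text{ light}}\ \sum_{\omega\in\Omega_w}(x^w_{\omega,l})^2\le2\Delta\zeta^{-2}\|Mx\|^2.\qquad∎$$

## B Proof of Theorem 2

We first treat one subspace, and then count the subspaces.

**Lemma 2.** *In the setting of Theorem 2, fix $Q\in\mathbb R^{N\times p}$ with orthonormal columns, where $p\le Ck$. There is $c_2=c_2(\epsilon,C)>0$ such that, for large $k$ and with probability at least $1-e^{-c_2k^2}$, every $Q'$ with $\|Q'-OQ\|\le2/N$ satisfies*
$$\operatorname{Tr}g(A/Q')\ge\mathbb E\operatorname{Tr}g(A/G_p)-5\epsilon k.$$

*Proof.* Let $\eta=\epsilon^2/(18C)$. For $Y\in\mathbb R^{N\times p}$, define
$$\Psi(Y)=Y(Y^\top Y+\eta I)^{-1}Y^\top,\qquad D_\eta(Y)=p-\operatorname{Tr}\Psi(Y)=\eta\operatorname{Tr}(Y^\top Y+\eta I)^{-1},$$
$$F(Y)=\max\Big\{0,\ \operatorname{Tr}g\big(A^{1/2}(I-\Psi(Y))A^{1/2}\big)-D_\eta(Y)\Big\}.$$
Write $P_Y$ for the projection onto the range of $Y$, and $E(Y)=A^{1/2}(I-P_Y)A^{1/2}$. The matrix $P_Y-\Psi(Y)$ is positive semi-definite and has trace at most $D_\eta(Y)$. By (2),
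$$\operatorname{Tr}g(E(Y))-\min\{\operatorname{Tr}E(Y),D_\eta(Y)\}\le F(Y)\le\operatorname{Tr}g(E(Y)).\tag{5}$$
From now on take $Y=\sqrt{N/k}\,A^{1/2}OQ$, so that $E(Y)=A/OQ$.

**The mean.** The quantities in (5) depend on $OQ$ only through its range. We may therefore couple this range with that of $G=G_p$. Put $Y_G=A^{1/2}G/\sqrt k$. Except with probability $e^{-N/2}$ we have $\|G\|\le3\sqrt N$, and then $Y_GY_G^\top\preceq9YY^\top$. On that event,
$$D_\eta(Y)\le D_{9\eta}(Y_G)\le\sum_{i=1}^p\frac{9\eta}{9\eta+t_i},$$
where $t_i$ is the squared distance from column $i$ of $Y_G$ to the span of the others. The second inequality follows from the Schur complement formula for a diagonal entry of an inverse.

Let $v_i$ be column $i$ of $G$, and let $G_{-i}$ consist of the other columns. Then $kt_i=v_i^\top(A/G_{-i})v_i$. Given $G_{-i}$, this has mean $\tau_i=\operatorname{Tr}(A/G_{-i})$ and variance at most $2\tau_i$. If $\tau_i\ge\epsilon k$, Chebyshev's inequality gives $t_i\ge\epsilon/2$ except with conditional probability $8/(\epsilon k)$. Since $\tau_i\ge\operatorname{Tr}E(Y)$ for every $i$,
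$$\mathbb E\min\{\operatorname{Tr}E(Y),D_\eta(Y)\}\le\epsilon k+p\Big(\frac{18\eta}\epsilon+\frac8{\epsilon k}+e^{-N/2}\Big)\le3\epsilon k$$
for large $k$. Hence $\mathbb EF(Y)\ge\mathbb E\operatorname{Tr}g(A/G_p)-3\epsilon k$.

**The deviation.** With $\Gamma=(YY^\top+\eta I)^{-1}$, we have $\Psi=I-\eta\Gamma$ and
$$d\Psi=\eta\Gamma\,(dY\,Y^\top+Y\,dY^\top)\,\Gamma.$$
Since $\|\eta\Gamma\|\le1$ and $\|\Gamma Y\|\le1/(2\sqrt\eta)$, the map $\Psi$ is $\eta^{-1/2}$-Lipschitz in the nuclear norm. Mirsky's inequality gives $|\operatorname{Tr}g(X)-\operatorname{Tr}g(X')|\le\|X-X'\|_*$. So $F$ is $2\eta^{-1/2}$-Lipschitz in the nuclear norm of $Y$. As a function of $O$, it is therefore $2\sqrt{CN/\eta}$-Lipschitz in the Frobenius norm.

An $\ell$-Lipschitz function on $SO(N)$ falls below its mean by $t$ with probability at most $\exp(-(N-2)t^2/(24\ell^2))$ [20, Theorem 5.17]. Thus $F(Y)\ge\mathbb EF(Y)-\epsilon k$ except with probability $\exp(-\eta\epsilon^2k^2/(192C))$.

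**The perturbation.** The matrix $Y'=\sqrt{N/k}\,A^{1/2}Q'$ satisfies
$$\|Y'-Y\|_*\le\frac{2p}{\sqrt{Nk}}\le2\sqrt C.$$
By (5), $\operatorname{Tr}g(A/Q')\ge F(Y')\ge F(Y)-4\sqrt{C/\eta}$. The subtracted term is at most $\epsilon k$ for large $k$. ∎

**Lemma 3.** *Let $1\le s\le n^2$, and let $\mathcal T$ be the family of subspaces $\operatorname{range}(US)$, where $S$ has at most $s$ nonzero entries. There is a subfamily of size at most $n^{C_0s}$, with $C_0$ absolute, such that every $T\in\mathcal T$ satisfies $\|P_T-P_{T_0}\|\le1/n$ for some $T_0$ in the subfamily.*

*Proof.* After deleting columns, we may assume that $US$ has full column rank $p\le N$. There are at most $n(n^2+1)^s$ choices of $p$ and of the support of $S$. Fix one. The entries of
$$P_T=US(S^\top U^\top US)^{-1}S^\top U^\top$$
are ratios $a_{ij}/b$ of polynomials of degree at most $2n$ in at most $s$ variables, with $b>0$.

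Consider the signs of the polynomials $a_{ij}-lb/n^2$ for integers $|l|\le n^2$. They determine each entry of $P_T$ to within $n^{-2}$, and hence $P_T$ to within $1/n$ in norm. Warren's theorem, in the form of [21, Proposition 5.5], states that $m\ge s$ real polynomials of degree at most $D$ in $s$ variables have at most $(8eDm/s)^s$ sign patterns in $\{-,0,+\}^m$. Here $m\le3n^4$. Keep one subspace for each pattern that occurs. ∎

To prove Theorem 2, apply Lemma 3 with $s=\lfloor ck^2/\log k\rfloor$. The subfamily has at most $e^{C_0Cck^2}$ members. For small $c$, Lemma 2 holds simultaneously for all members of dimension at most $Ck$, with probability at least $1-e^{-ck^2}$.

Given $S$ and $O'$, let $T=\operatorname{range}(US)$, which has dimension $p'\le\min\{p,Ck\}$. The nearby subspace $T_0$ has the same dimension. If $Q$ is its orthonormal basis, then $Q'=O'P_TQ$ spans $O'T$, and $\|Q'-OQ\|\le2/n$. Apply Lemma 2 and use that $\mathbb E\operatorname{Tr}g(A/G_p)$ is nonincreasing in $p$. Replacing $\epsilon$ by $\epsilon/5$ completes the proof. ∎

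## C Proof of Theorem 3

**Construction.** Take $M$ and $Z$ from Theorem 1. Let $n=n_0+r$ and $\mathcal N=\ker M\times\{0\}\subset\mathbb R^n$. Let the rows of $U\in\mathbb R^{N\times n}$ be an orthonormal basis of $\mathcal N^\perp$. Then $N\ge r$, and the projection $U^\top U$ is rational and computable in polynomial time. Pad $M$ with zeros to $n$ columns, $Z$ to size $N\times n$, and $\Sigma$ to size $N\times N$.

Draw $O$ uniformly from $SO(N)$, and compute a rational matrix $W$ with $\|W-OU\|\le n^{-2}$. This can be done by orthonormalizing a Gaussian matrix with polynomially many bits of precision, outside an ill-conditioning event of probability at most $e^{-k^2}$. On that event we use $O=I$. Define
$$\bar B=WU^\top U+n^{-2}Z=O_1U+n^{-2}Z,\qquad O_1=WU^\top,\qquad\|O_1-O\|\le n^{-2}.$$
Let $B$ consist of the first $r$ rows of $\bar B$, so that $K=\bar B^\top\Sigma\bar B$.

Since $\|\bar B-OU\|\le(1+C_1)n^{-2}$, we have $\|\bar B\bar B^\top-I\|\le1/n$ for large $k$. This proves the claim about the eigenvalues of $K$. By (1), it also shows that the nonzero eigenvalues of $K-L$ are within a factor $1\pm1/n$ of those of $\Sigma/\bar BS$.

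**Satisfiable case.** For $x\in\mathcal N$ we have $\bar Bx=n^{-2}Zx$. If $S$ selects the set in Theorem 1(a), the range of $\bar BS$ therefore contains $e_1,\dots,e_k$. Hence
$$\Sigma/\bar BS\preceq\operatorname{diag}(0,\dots,0,\sigma_{k+1},\sigma_{k+2},\dots),$$
which proves (a).

**Unsatisfiable case.** Put $A=H_\lambda(\Sigma)$, and work on the event of Theorem 2, applied with $C+1$ in place of $C$. Let $S$ be sparse, and let $J$ be its set of nonzero rows. Since $M$ vanishes on $\mathcal N$, every $x\in\mathbb R^J$ satisfies
$$\|Z_Jx\|\le C_1\|Mx\|\le C_1^2\|Ux\|.$$
So there is a matrix $\Lambda$ with $\|\Lambda\|\le C_1^2$ and $Z_J=\Lambda U$ on $\mathbb R^J$. The range $V_0$ of $Z-Z_J$ has dimension at most $\epsilon k$. With $O'=O_1+n^{-2}\Lambda$, we obtain
$$\operatorname{range}(\bar BS)\subset\operatorname{range}(O'US)+V_0,\qquad\|O'-O\|\le1/n.$$

Adding $V_0$ to a sketch decreases the residual of $A$ by a positive semi-definite matrix of rank at most $\epsilon k$ and norm at most one. By (2) and Theorem 2,
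$$\operatorname{Tr}g(A/\bar BS)\ge\operatorname{Tr}g(A/O'US)-\epsilon k\ge\mathbb E\operatorname{Tr}g(A/G_p)-2\epsilon k.$$
Lemma 1 gives $A/\bar BS=H_\lambda(\Sigma/\bar BS)$ and $A/G_p=H_\lambda(\Sigma/G_p)$.

Multiplying $x\ge0$ by a factor in $[1-1/n,1+1/n]$ changes $x/(x+\lambda)$ by at most $1/n$. Passing from $\Sigma/\bar BS$ to $K-L$ therefore costs at most one. Rescaling $\epsilon$ and decreasing $c$ proves (b). ∎

## D Proofs of Theorem 4 and Corollary 1

We need two estimates for Gaussian sketches. The first is a version of the deterministic equivalent in [16], and its limiting form describes free compression [22]. We give direct proofs because we need uniformity over spectra. In both lemmas, $0\preceq A\preceq I$ and $d=\operatorname{Tr}A\ge1$.

**Lemma 4.** *Let $w<0$ and $\Phi=\operatorname{Tr}A^{[w]}$. If $z=w+p/\Phi\le0$, then*
$$\mathbb E\big|\operatorname{Tr}(A/G_p)^{[z]}-\Phi\big|\le C_w\sqrt d,$$
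*where $C_w$ depends only on $w$.*

*Proof.* Reveal the columns of $G_p$ one at a time. Let $z_t=w+t/\Phi$ and $u_t=\operatorname{Tr}(A/G_t)^{[z_t]}$, so that $u_0=\Phi$.

For $t<p$, put $X=(A/G_t)^{[z_{t+1}]}$, $T_1=\operatorname{Tr}X$ and $T_2=\operatorname{Tr}X^2$. Then $0\preceq X\preceq A$ and $u_t=\operatorname{Tr}X(I+X/\Phi)^{-1}$. It follows that
$$|u_t-T_1|\le d/\Phi,\qquad|u_t-T_1+T_2/\Phi|\le d/\Phi^2.$$
Let $v$ be the next column. By Lemma 1, $u_{t+1}=T_1-q$, where $q=v^\top X^2v/v^\top Xv\in[0,1]$, with $q=0$ if $X=0$. We have the identity
$$q\Phi-T_2=(v^\top X^2v-T_2)-q(v^\top Xv-T_1)-q(T_1-\Phi).$$
Each of the two centered quadratic forms has variance at most $2d$. Hence
$$\mathbb E|u_{t+1}-\Phi|\le\Big(1+\frac1\Phi\Big)\mathbb E|u_t-\Phi|+\frac{2\sqrt{2d}+2d/\Phi}{\Phi}.$$
Iterating, and using $p/\Phi\le|w|$ and $d/\Phi\le1+|w|$, gives the result. ∎

**Lemma 5.** *For every $\epsilon\in(0,1/2)$ there is $\delta>0$ with the following property. Let $s=\operatorname{Tr}A^2/d$. If $d\ge1/\delta$, $s\ge2\epsilon$ and $p\le(1-\epsilon)d/s$, then*
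$$\mathbb E\operatorname{Tr}\big(A/G_p-(s-\epsilon)I\big)_+\ge\delta d.$$

*Proof.* By monotonicity, take $p=\lfloor(1-\epsilon)d/s\rfloor$. If the claim fails, there is a sequence of matrices with $d\to\infty$ along which the left side is $o(d)$. Let $a_j$ and $b_j$ be the eigenvalues of $A$ and $A/G_p$. Along a subsequence, weakly on $[0,1]$,
$$\frac1d\sum_ja_j\delta_{a_j}\to\mu,\qquad\frac1d\,\mathbb E\sum_jb_j\delta_{b_j}\to\nu.$$
Here $\mu$ is a probability measure, whose mean we again call $s$, and $\nu$ is supported on $[0,s-\epsilon]$. Also $p/d\to\kappa=(1-\epsilon)/s$.

Let $a_*\ge s$ be the largest point in the support of $\mu$. Define
$$\varphi(w)=\int\frac{\mu(da)}{1-wa},\qquad h(w)=w+\frac\kappa{\varphi(w)},\qquad f(z)=\int\frac{\nu(db)}{1-zb}.$$
The first two functions are analytic for $w<1/a_*$, and $f$ is analytic for $z<1/(s-\epsilon)$. Jensen's inequality gives $\varphi(w)\ge1/(1-ws)$, so
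$$h(w)\le\frac{1-\epsilon}s+\epsilon w<\frac1s\qquad\text{for }w<1/a_*.$$
For $w<-1/(\epsilon s)$ we have $h(w)<0$, and Lemma 4 yields $f(h(w))=\varphi(w)$ in the limit. Both sides are analytic on $(-\infty,1/a_*)$, so the identity holds on that whole interval. In particular $\nu\ne0$, and $f$ is positive and nondecreasing.

The function $\chi(z)=z-\kappa/f(z)$ satisfies $\chi'\ge1$, so it has an analytic inverse on its open range. We also have $\chi(h(w))=w$ and $h(w)<1/s$, whence $\chi(1/s)\ge1/a_*$. Therefore $f\circ\chi^{-1}$ continues $\varphi$ analytically across $1/a_*$.

However, the Taylor coefficients of $\varphi$ at zero are the moments of $\mu$. They are nonnegative, and the radius of convergence is $1/a_*$. By Pringsheim's theorem, such a series is singular at $1/a_*$. This is a contradiction. ∎

Now apply Theorem 3 with an accuracy $\epsilon'\le\epsilon$ that is sufficiently small in terms of $\epsilon$ and $C$. Suppose that $\psi$ is unsatisfiable. We show that, with high probability, no sparse sketch satisfies (3) or (4).

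**Trace error.** Take $A=H_{\lambda/\epsilon}(\Sigma)$ and $w=1-1/\epsilon$. Then $A^{[w]}=\epsilon H_\lambda(\Sigma)$, so $\Phi=\epsilon\, d_{\mathrm{eff}}(\lambda)$. The bound on $p$ in (3) says exactly that $z=w+p/\Phi\le0$. Since $X\succeq X^{[z]}$, Lemma 4 gives
$$\mathbb E\operatorname{Tr}(A/G_p)\ge\Phi-O(\sqrt k).$$
Theorem 3(b), with $g(x)=x$, now yields
$$\operatorname{Tr}(K-L)\ge\frac\lambda\epsilon\operatorname{Tr}H_{\lambda/\epsilon}(K-L)\ge\frac\lambda\epsilon\big(\Phi-O(\sqrt k)-\epsilon'k\big)>(1-\epsilon)\lambda\, d_{\mathrm{eff}}(\lambda).$$

**Operator norm.** Let $\gamma\in[\lambda/C,C\lambda]$ be a minimizer in Definition 1. Put $A=H_\gamma(\Sigma)$, $d=d_{\mathrm{eff}}(\gamma)\ge k/C^2$ and $s=\operatorname{Tr}A^2/d$. Since $d_{\mathrm{eff}}'(\gamma)=-d(1-s)/\gamma$, stationarity gives
$$s=\frac\lambda{\lambda+\gamma},\qquad d_{\mathrm{crit}}(\lambda)=\frac ds.$$
Let $\epsilon_1=\epsilon/(1+C)^2$, so that $s\ge2\epsilon_1$ and $\epsilon_1\le\epsilon s(1-s)$. Take $g(x)=(x-s+\epsilon_1)_+$. For $p$ as in (4), Lemma 5 and Theorem 3(b) give
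$$\operatorname{Tr}g(H_\gamma(K-L))\ge\delta d-\epsilon'k>0.$$
Hence $\|H_\gamma(K-L)\|>s-\epsilon_1$. But $\|K-L\|\le(1-\epsilon)\lambda$ would imply $\|H_\gamma(K-L)\|\le s-\epsilon s(1-s)$. So (4) fails.

**Deciding satisfiability.** Given $\psi$, choose $k$ polynomially large and construct $K$. Run the supposed algorithm for its allotted time, and accept if it returns a sparse sketch meeting the target.

The errors can be checked in rational arithmetic. For the size test in (4), a constant-size grid of values of $\gamma$ provides a threshold between $(1-\epsilon)d_{\mathrm{crit}}$ and $(1-\epsilon/2)d_{\mathrm{crit}}$, and we apply the preceding argument with $\epsilon/2$.

A satisfiable formula gives a compressible $K$ and is accepted with probability at least $2/3$. An unsatisfiable formula is accepted with probability $o(1)$. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$, which proves Theorem 4. ∎

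**The risk.** The variance of $\hat f_L$ is at most that of $\hat f_K$, and the bias dominates when $f^*$ is scaled up. Hence
$$\rho(L)=\|(L+\lambda I)^{-1}(K+\lambda I)\|=\|I+(L+\lambda I)^{-1}(K-L)\|.$$
We claim that
$$\max\Big\{1+\frac{\|K-L\|}{\|K\|+\lambda},\ \frac{\|K^2/S\|^{1/2}}\lambda\Big\}\le\rho(L)\le1+\frac{\|K-L\|}\lambda.\tag{6}$$
The upper bound is immediate. The first lower bound holds because the norm is at least the spectral radius, which equals $1+\max_y y^\top(K-L)y/y^\top(L+\lambda I)y$.

For the second, let $\Pi$ project onto the range of $KS$. Then $(I-\Pi)(L+\lambda I)^{-1}=(I-\Pi)/\lambda$, so
$$\lambda\rho(L)\ge\|(I-\Pi)(K+\lambda I)\|\ge\|(I-\Pi)K\|=\|K^2/S\|^{1/2}.$$

In Corollary 1(a), inequality (6) gives $\|K-L\|\le(15/16+o(1))\tau\lambda$. This is excluded by Theorem 4 with accuracy $\min\{\epsilon,1/20\}$.

In (b), put $K'=B^\top\Sigma^2B$, with the same $B$. Since $K^2\succeq(1-1/n)K'$, inequality (6) gives $\|K'/S\|\le(1-\epsilon)R^2\lambda^2$ for large $k$. The sketch thus satisfies (4) for $K'$, and the decision procedure above applies. ∎

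## E Proof of Theorem 5

If the algorithm stops in step 2, the residual is zero. Otherwise, we show by induction that after step $t$,
$$z_t\|E\|<1\qquad\text{and}\qquad\operatorname{Tr}E^{[z_t]}\le\Phi.$$
This holds at $t=0$. Suppose that it holds at $t-1$ and that $E$ has rank at least two. Then $\|E^{[z_{t-1}]}\|<\Phi$, which is equivalent to $z_t\|E\|<1$. So $X=E^{[z_t]}$ is defined, and $E^{[z_{t-1}]}=X(I+X/\Phi)^{-1}$.

Let $x_j$ be the eigenvalues of $X$. By Cauchy–Schwarz,
$$(\operatorname{Tr}X)^2\le\sum_j\frac{x_j}{1+x_j/\Phi}\cdot\sum_jx_j\Big(1+\frac{x_j}\Phi\Big)\le\Phi\operatorname{Tr}X+\operatorname{Tr}X^2.$$
The selected index satisfies $(X^2)_{ii}/X_{ii}\ge\operatorname{Tr}X^2/\operatorname{Tr}X$. By Lemma 1,
$$\operatorname{Tr}(E/e_i)^{[z_t]}=\operatorname{Tr}X-\frac{(X^2)_{ii}}{X_{ii}}\le\Phi.$$
Since $E/e_i\preceq E$, the induction is complete.

If $p\ge d_{\mathrm{eff}}(\gamma)$, then $z_p\ge0$, and $\operatorname{Tr}E\le\operatorname{Tr}E^{[z_p]}\le\Phi$. If $p\ge(1+\gamma/\lambda)d_{\mathrm{eff}}(\gamma)$, then $z_p\ge1/\lambda$, and $\|E\|<\lambda$. ∎
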